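\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bW}{\boldsymbol{W}}

\title{Identifiability of the Uniform Channel Model:\\ A Proof by One Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding which of two categorical variables causes the other requires an asymmetry in their joint distribution. The \textit{uniform channel model} (UCM) of Figueiredo and Oliveira provides one: the rows of the conditional \textit{probability mass function} (pmf) of the effect given the cause are permutations of one another. Their identifiability theorem states that, for dependent variables, the reverse conditional pmf shares this property only on a parameter set of measure zero. We give a short, elementary proof of this theorem. Multiplying the entries in each row of the reverse channel shows that, if that channel is uniform, the pmf of the effect is proportional to the geometric mean of the rows of the (positive) forward channel. The pmf of the cause must therefore lie on a hyperplane. The proof needs neither an enumeration of the reverse permutations nor any result on zero sets of polynomials. As a complement, we determine exactly which individual channels have a non-uniform reverse for almost every cause distribution.
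\end{abstract}

\section{Introduction}
\label{sec:intro}
Every joint distribution of two random variables can be factored in either order, so observations alone cannot separate $X\rightarrow Y$ from $Y\rightarrow X$. A common remedy is to restrict the conditional distribution of the effect given the cause. Such a restriction is informative if it is \textit{identifiable}, meaning that it rarely holds in both directions at once. \citet{Ni2026} reviews the many models of this kind.

For \textit{additive noise models} (ANM) on the real line, \citet{Hoyer2009} established identifiability by fixing the mechanism and showing that few cause distributions admit a reverse model. \citet{Peters2011} treated integer-valued and cyclic variables; in the cyclic case, they showed that a reverse model imposes a divisibility condition on the support sizes and, under full support and non-degeneracy assumptions, equality constraints on the parameters. \citet{Suzuki2014} gave necessary and sufficient conditions for reversibility in a class of modular ANMs. All of these results concern conditional distributions that are \textit{shifts} of a common noise distribution.

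For categorical variables, \citet{FO2023} replaced shifts with arbitrary permutations, obtaining the \textit{uniform channel model} (UCM). Their main theorem is that the UCM is identifiable, and theirs is the only earlier proof of it that we know. For each non-trivial tuple of permutations that could relate the rows of the reverse channel, they clear the denominators in Bayes' law and collect the resulting equations into a sum of squares. They then show that none of these polynomials vanishes identically, multiply them all together, and invoke the fact that the zero set of a nonzero polynomial has measure zero.

We use a single consequence of uniformity: rows that are permutations of one another have the same \textit{product}. In the reverse channel, the prior probabilities in the numerator of Bayes' law contribute the same factor to every row product, so they cancel. What remains is a linear equation in the distribution of the cause. The strategy of fixing the mechanism and constraining the cause is that of \citet{Hoyer2009}, and the normalized geometric mean that appears in our equation is the classical \textit{logarithmic opinion pool} \citep{Genest1986}. To our knowledge, the row product has not previously been used to prove identifiability of the UCM.

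This paper makes two contributions:
\begin{itemize}
\item A proof of the full identifiability theorem from Bayes' law, the fact that a hyperplane has measure zero, and Fubini's theorem.
\item A refinement for individual channels, uniform or not, with a dimension bound on the exceptional cause distributions of a positive channel and a complete list of the channels for which these distributions have positive measure.
\end{itemize}

Section~\ref{sec:ucm} recalls the model and contains the entire proof of the theorem. Section~\ref{sec:fixed} presents the refinement, on which that proof does not depend, and Section~\ref{sec:concl} concludes.

\section{Identifiability of Uniform Channel Models}
\label{sec:ucm}
After fixing notation, this section derives the row-product identity and uses it to prove the theorem.

\subsection{Categorical Variables and Uniform Channels}
Let $X$ and $Y$ take values in $\mathcal{X}=\{1,\ldots,m\}$ and $\mathcal{Y}=\{1,\ldots,n\}$. We assume $m,n\geq 2$, since otherwise the variables are independent. Write $\Delta_{m-1}$ for the probability simplex in $\mathbb{R}^m$, and call a vector or matrix \textit{positive} if all its entries are strictly positive. The joint pmf is specified by the marginal $\bbeta\in\Delta_{m-1}$, with $\beta_x=p_X(x)$, and the row-stochastic \textit{channel matrix} $\bW$, with $W_{x,y}=p_{Y|X}(y|x)$. When $p_Y$ is positive, the \textit{reverse channel} is the $n\times m$ matrix whose $y$-th row has the entries
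\begin{equation}
p_{X|Y}(x|y)=\frac{\beta_x\,W_{x,y}}{p_Y(y)},
\qquad\text{where}\quad
p_Y(y)=\sum_{x\in\mathcal{X}}\beta_x\,W_{x,y}.
\label{eq:bayes}
\end{equation}

\begin{definition}[Uniform channel (UC)]
A channel is uniform if its rows are all permutations of one vector.
\end{definition}

Thus, $\bW$ is a UC exactly when there are $\bgamma\in\Delta_{n-1}$ and permutations $\sigma_1,\ldots,\sigma_m$ of $\mathcal{Y}$ such that
\begin{equation}
W_{x,y}=\gamma_{\sigma_x(y)}.
\label{eq:uc}
\end{equation}
The parameters of a UCM are these permutations and the pair $(\bbeta,\bgamma)\in\Delta_{m-1}\times\Delta_{n-1}$. Each simplex carries the Lebesgue measure of its own dimension, and their product carries the product measure. Sets of measure zero are called \textit{null}.

\subsection{Row Products of the Reverse Channel}
The following proposition says that, if the reverse channel is uniform, then the forward channel alone determines the pmf of the effect.

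\begin{proposition}\label{prop:product}
Let $\bW$ and $\bbeta$ be positive, and let $g_y=\bigl(\prod_{x}W_{x,y}\bigr)^{1/m}$. If the reverse channel is a UC, then
\begin{equation}
\sum_{x\in\mathcal{X}}\beta_x\,W_{x,y}=\frac{g_y}{g_1+\cdots+g_n},
\qquad\text{for every } y\in\mathcal{Y}.
\label{eq:linear}
\end{equation}
\end{proposition}

{\noindent\bf Proof}: By \eqref{eq:bayes}, the product of the entries in row $y$ of the reverse channel is
\[
\prod_{x\in\mathcal{X}}p_{X|Y}(x|y)
=\Bigl(\prod_{x\in\mathcal{X}}\beta_x\Bigr)\Bigl(\frac{g_y}{p_Y(y)}\Bigr)^{m}.
\]
In a UC, this product is the same for all $y$, and hence so is the positive number $g_y/p_Y(y)$. Since $p_Y$ sums to one, \eqref{eq:linear} follows. \hfill$\blacksquare$

\subsection{Identifiability}
The binary case, also used as an illustration by \citet{FO2023}, already shows the argument at work. Let $\bbeta=(b,1-b)$ and
\[
\bW=\begin{bmatrix}1-\alpha&\alpha\\ \alpha&1-\alpha\end{bmatrix},
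\]
with $\alpha,b\in(0,1)$. Here $g_1=g_2$, so \eqref{eq:linear} reads $b(1-\alpha)+(1-b)\alpha=1/2$, or equivalently $(1-2\alpha)(b-1/2)=0$. Unless the two rows are equal, a uniform reverse channel forces $b=1/2$. For larger alphabets, a hyperplane takes the place of this point.

\begin{theorem}[\citealp{FO2023}]\label{thm:main}
Fix any permutations $\sigma_1,\ldots,\sigma_m$ of $\mathcal{Y}$, and let $\bW$ be given by \eqref{eq:uc}. Let $E$ be the set of pairs $(\bbeta,\bgamma)$ for which both marginals have full support, the rows of $\bW$ are not all equal, and the reverse channel is a UC. Then $E$ has zero Lebesgue measure in $\Delta_{m-1}\times\Delta_{n-1}$.
\end{theorem}

{\noindent\bf Proof}: Almost every $\bgamma\in\Delta_{n-1}$ is positive. By Fubini's theorem,\footnote{The set $E$ is Borel: full support and inequality of the rows of $\bW$ are open conditions, and where they hold, uniformity of the reverse channel is the equality of its sorted rows, which are continuous in $(\bbeta,\bgamma)$.} it suffices to fix a positive $\bgamma$ and show that $E_{\bgamma}=\{\bbeta:(\bbeta,\bgamma)\in E\}$ is null. Fixing $\bgamma$ fixes the positive matrix $\bW$, and with it the right-hand side of \eqref{eq:linear}.

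If the rows of $\bW$ are all equal, $E_{\bgamma}$ is empty. Otherwise, some column $y$ of $\bW$ is not constant. For this $y$, the left-hand side of \eqref{eq:linear} is a linear function of $\bbeta$ that is not constant on $\Delta_{m-1}$, because its values at the vertices are $W_{1,y},\ldots,W_{m,y}$. By Proposition~\ref{prop:product}, $E_{\bgamma}$ lies in one level set of this function. That level set is a hyperplane section of $\Delta_{m-1}$, of dimension at most $m-2$, and is therefore null. \hfill$\blacksquare$

\vspace{0.2cm}
There are finitely many choices of $\sigma_1,\ldots,\sigma_m$, so the union of the corresponding sets $E$ is also null. Cyclic uniform channels, in either direction, are covered as a special case.

\begin{remark}
The original proof shows that a polynomial has a null zero set in the ambient space $\mathbb{R}^m\times\mathbb{R}^n$, and then intersects that set with $\Delta_{m-1}\times\Delta_{n-1}$. Since this product is itself null in the ambient space, one more step is needed to obtain Theorem~\ref{thm:main}; the separate homogeneity of that polynomial in $\bbeta$ and $\bgamma$ supplies it. The proof above takes place inside the simplices and needs no such step.
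\end{remark}

\section{Exceptional Cause Distributions of a Fixed Channel}
\label{sec:fixed}
This section considers a single channel $\bW$, not necessarily uniform. We assume that $\bW$ has no zero column, so that $p_Y$ is positive whenever $\bbeta$ is. Let $B(\bW)$ be the set of positive $\bbeta\in\Delta_{m-1}$ for which the reverse channel is a UC. We treat positive channels first and then allow zeros.

\subsection{Positive Channels}
Theorem~\ref{thm:main} used only one of the $n$ equations in \eqref{eq:linear}. Using all of them gives a sharper bound.

\begin{proposition}\label{prop:rank}
If $\bW$ is positive and has rank $r$, then $B(\bW)$ is contained in an affine subspace of dimension $m-r$. In particular, if the rows of $\bW$ are linearly independent, $B(\bW)$ has at most one element.
\end{proposition}

{\noindent\bf Proof}: Every $\bbeta\in B(\bW)$ solves \eqref{eq:linear}, a linear system of rank $r$ in $m$ unknowns. \hfill$\blacksquare$

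\vspace{0.2cm}
For example, suppose that $\bW$ is positive, its rows are linearly independent, and its columns are permutations of one another. By \eqref{eq:bayes}, $\bbeta=(1/m,\ldots,1/m)$ belongs to $B(\bW)$, so it is the only exceptional cause distribution. This extends the condition $b=1/2$ of the binary case.

\subsection{Arbitrary Channels}
Channels with zeros are negligible in Theorem~\ref{thm:main}, but they matter if some transitions are known to be impossible. The next proposition, proved in Appendix~\ref{app:zeros}, shows that they add only one kind of failure.

\begin{proposition}\label{prop:zeros}
Let $\bW$ be a channel with no zero column. Then $B(\bW)$ is null, except in the following two cases, in which it contains every positive $\bbeta\in\Delta_{m-1}$:
\begin{itemize}
\item[(a)] all rows of $\bW$ are equal, i.e., $X$ and $Y$ are independent;
\item[(b)] each column of $\bW$ has exactly one nonzero entry, i.e., $X$ is a function of $Y$.
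\end{itemize}
\end{proposition}

\section{Conclusions}
\label{sec:concl}
We proved the identifiability theorem of \citet{FO2023} by comparing the row products of the reverse channel. For a positive forward channel, equality of these products is a linear condition on the distribution of the cause, and this condition is non-trivial whenever the variables are dependent. The same argument applies to forward channels that are not uniform, and it leaves at most one exceptional cause distribution when the rows are linearly independent.

These results concern exact distributions. A natural next question is whether the extent to which \eqref{eq:linear} fails can be used to bound the number of samples needed to reject a UCM in the reverse direction.

\appendix
\section{Proof of Proposition \ref{prop:zeros}}
\label{app:zeros}
{\noindent\bf Proof}: In case (a), every row of the reverse channel equals $\bbeta$. In case (b), every row is a permutation of $(1,0,\ldots,0)$. In both cases, the reverse channel is a UC for every positive $\bbeta$.

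Assume now that neither case holds. If $\bW$ is positive, its rank is at least two, because distinct pmfs are not proportional. Proposition~\ref{prop:rank} then shows that $B(\bW)$ is null.

It remains to treat the case in which $\bW$ has a zero entry and $B(\bW)$ is not empty. We begin by counting supports, as \citet{Peters2011} do for cyclic ANMs. For positive $\bbeta$, row $y$ of the reverse channel has as many nonzero entries as column $y$ of $\bW$. Since $B(\bW)$ is not empty, this number is the same for all columns, and it is at least two because (b) fails.

Choose $x$ and $y_0$ with $W_{x,y_0}=0$. Row $x$ sums to one, so there is also $y_1$ with $W_{x,y_1}>0$. Parametrize the positive pmfs on $\mathcal{X}$ by
\[
\beta_x=t,\qquad \beta_{x'}=(1-t)\,u_{x'}\quad\text{for } x'\neq x,
\]
where $t\in(0,1)$ and $\boldsymbol{u}$ is a positive pmf on $\mathcal{X}\setminus\{x\}$. Fix $\boldsymbol{u}$. Row $y_0$ of the reverse channel does not depend on $t$, because $W_{x,y_0}=0$ and the factor $1-t$ cancels in \eqref{eq:bayes}. On the other hand,
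\[
p_{X|Y}(x|y_1)=\frac{t\,W_{x,y_1}}{t\,W_{x,y_1}+(1-t)\,c},
\qquad\text{where}\quad c=\sum_{x'\neq x}u_{x'}W_{x',y_1}.
\]
Column $y_1$ has at least two nonzero entries, so $c>0$ and this probability is strictly increasing in $t$. If the reverse channel is a UC, this probability must equal one of the $m$ entries of row $y_0$, which happens for at most $m$ values of $t$. By Fubini's theorem, the pairs $(t,\boldsymbol{u})$ that give an element of $B(\bW)$ form a null set. The map $(t,\boldsymbol{u})\mapsto\bbeta$ is a diffeomorphism onto the relative interior of $\Delta_{m-1}$, so $B(\bW)$ is null. \hfill$\blacksquare$

\end{document}
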